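# Optimal Oracle Inequalities for the Transition Density of Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Rao and Honnappa showed that dyadic histograms satisfy an oracle inequality in empirical Hellinger loss however the controls are chosen. We determine the best possible oracle inequality for every model in which the control selects one of finitely many unknown parametric kernels, through an unknown rule from an arbitrary class. The risk of our estimator is at most a universal constant times $\omega(\text{approximation error}+K\log n/n)$, where the modulus $\omega$ is defined through a single transition. No estimator improves on $\omega$ by more than a universal factor. Neither result assumes mixing, recurrence or stationarity, and both extend by discretisation to nonparametric models.

For fully connected chains, $\omega(t)$ is either of order $t$ or at least of order $\sqrt t$. On finite state spaces, the exponents of semialgebraic models are exactly the rationals in $[0,1/2]\cup\{1\}$. When the kernels are known, only $0$, $1/2$ and $1$ occur. As an application, a Gaussian chain with one change-point in the control has minimax rate $n^{-1/2}$ if the variance is known and $n^{-1/4}$ if the regime variances are unknown, up to logarithms.

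## 1 Introduction

In a **controlled Markov chain**, a control $a_i$ is chosen using the information available at time $i$. The next state $X_{i+1}$ is then drawn from a transition density $s(X_i,a_i,\cdot)$. The statistician sees one trajectory and does not know how the controls were chosen. Since much of the state–control space may never be visited, the natural loss is the empirical Hellinger loss
$$
\mathcal H^2(s,v)=\frac1n\sum_{i=0}^{n-1}h^2\big(s(X_i,a_i,\cdot),v(X_i,a_i,\cdot)\big),\qquad \mathcal H^2(s,V)=\inf_{v\in V}\mathcal H^2(s,v).
$$
Banerjee, Rao and Honnappa [2, Theorem 1], building on [3, 7, 23], give an estimator with
$$
\mathbb E\,\mathcal H^2(s,\hat s)\le C\inf_m\Big\{\mathbb E\,\mathcal H^2(s,V_m)+\frac{|m|\log n}{n}\Big\}\tag{1.1}
$$
for arbitrary controls. Here $V_m$ consists of the step functions on a dyadic partition $m$. Contextual decision processes are studied in [6].

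For independent observations, inequalities of this kind belong to a general theory that covers all Vapnik–Chervonenkis models [4]. This paper asks what the general theory is under arbitrary controls.

A simple example shows the difficulty. Suppose that a patient's dynamics switch between two known kernels when the dose crosses an unknown threshold. By bisecting the range of doses, a controller can arrange that any chosen subset of the past transitions lies on one side of some threshold. It can choose that subset after seeing the outcomes. This one-parameter model can therefore fit the noise, and maximum likelihood is inconsistent. We will see that the model can still be estimated, at rate $n^{-1/2}$ up to a logarithm, but that no estimator satisfies the analogue of (1.1).

Existing general bounds for adaptively chosen covariates use the cardinality of the model (see [14]) or its sequential complexity [5, 19, 22]. Both are infinite in the example. Sequential complexity describes the difficulty of predicting each outcome in advance. It does not describe the present problem, in which the estimator sees the whole trajectory.

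**Technical Contributions:** Theorems 1 and 2 identify the optimal oracle inequality up to universal constants. Theorem 3 classifies the resulting rates, and Theorem 4 computes minimax rates for change-point models. Two questions have to be settled along the way.

1. **Question of hindsight:** Both the estimator and the best approximation to $s$ are selected after the data are seen. We show that the regimes of any *pair* of candidates can nevertheless be confined to lists announced in advance. These lists record exactly the freedom that a controller can exploit indefinitely. The argument adapts Littlestone's algorithm [19] and its expert and list versions [5, 20].

2. **Question of fit:** Likelihood comparisons fail, so we judge each candidate by its calibration. A duality argument produces scores under which two distant candidates cannot both appear calibrated. The fact that each outcome is the next state enters as a balance condition, whose dual variable telescopes.

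The idea that calibrated forecasts must agree goes back to Dawid [11]. Our measure of misfit is a Hellinger version of the distance from calibration in [8]. For independent data, describing rates by a modulus and dualising two-point bounds are ideas from [12, 21].

### 1.1 Notation

The state space $\chi$ and control space $\mathbb I$ are standard Borel. Densities are taken with respect to a $\sigma$-finite measure $\mu$ on $\chi$. A *kernel* $P$ is a jointly measurable family of densities $P(x)=P(x,\cdot)$. We put $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2d\mu$. We use freely that $h^2$ is jointly convex and that
$$
h^2\le \mathrm{TV}\le\sqrt2\,h,\qquad 2h^2\le \mathrm{KL},\qquad 2h^2(p,q)\le\int (p-q)^2/q .
$$

The data are $X_0,a_0,\dots,a_{n-1},X_n$, with $n\ge3$. A *controller* is an initial law together with an arbitrary randomised, history-dependent rule for the controls. The minimax risk of a model $V$ is
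$$
\mathcal R_n(V)=\inf_{\hat s}\ \sup_{s\in V,\ \text{controllers}}\mathbb E\,\mathcal H^2(s,\hat s).
$$
We write $[k]=\{1,\dots,k\}$. The constants $c,C,K$ and those in $\asymp$ may depend on the model. Statements such as $\omega(t)\asymp t^\alpha$ refer to $0<t\le1$.

## 2 Risk Bounds Under Arbitrary Controls

**Definitions.** Let $\mathcal F$ be a nonempty class of measurable maps $\mathbb I\to[k]$. Let $\Theta$ be a nonempty set of $k$-tuples $\theta=(\theta_1,\dots,\theta_k)$ of kernels. The associated **regime model** is
$$
V=\{v_{f,\theta}:f\in\mathcal F,\ \theta\in\Theta\},\qquad v_{f,\theta}(x,a,y)=\theta_{f(a)}(x,y).
$$
Examples include histograms with a fixed grid on the states and a free partition of the controls, and autoregressions whose regime is set by the control. By enlarging $k$, the regime may also depend on the state through a fixed finite partition.

**Assumption 1.** Some countable subclass of $\mathcal F$ has the same restrictions as $\mathcal F$ to every finite set. For some $A$ and all $\varepsilon\le1$, the set $\Theta$ contains an $\varepsilon$-net of size at most $(A/\varepsilon)^A$ for the distance $\max_j\sup_xh(\theta_j(x),\theta'_j(x))$.

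This assumption is in force throughout. Its first part only ensures measurability, and lets us take $\mathcal F$ countable.

**Definition 1.** A concave function $\psi$ on $[0,\infty)$ with $\psi(t)\ge t$ is an **oracle function** for $V$ at sample size $n$ if some estimator satisfies
$$
\mathbb E\,\mathcal H^2(s,\hat s)\le\psi\big(\mathbb E\,\mathcal H^2(s,V)\big)
$$
for every transition density $s$ and every controller.

Such a function is nondecreasing, and $\psi(bt)\le b\psi(t)$ for $b\ge1$. Inequality (1.1) provides an affine oracle function for each $V_m$.

We next describe the freedom that $\mathcal F$ leaves to a controller. A *label* is an element of $[k]^2$. A *list* is a nonempty set of labels, and a *pattern* is a nonempty set of lists. There are finitely many patterns. For $W\subseteq\mathcal F^2$, put
$$W_{a,\ell}=\{(f,f')\in W:(f(a),f'(a))=\ell\}.$$

**Definition 2.** The depth $D_\Lambda(W)\in\{-1,0,1,\dots,\infty\}$ of a pattern $\Lambda$ is defined recursively.

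- $D_\Lambda(W)\ge0$ if and only if $W\neq\emptyset$.
- $D_\Lambda(W)\ge m+1$ if and only if for each $L\in\Lambda$ there is a control $a$ with $D_\Lambda(W_{a,\ell})\ge m$ for all $\ell\in L$.

The pattern is **shattered** if $D_\Lambda(\mathcal F^2)=\infty$.

**Definition 3.** A **confusion** consists of $\theta,\theta'\in\Theta$, a shattered pattern $\Lambda$, and a random vector $(X,L,J,J',Z,Z',Y)$ such that:

- $(X,Y)$ has a density with respect to $\mu\otimes\mu$, and $X$ and $Y$ have the same law;
- $L\in\Lambda$ and $(J,J')\in L$;
- $Z$ and $Z'$ take finitely many values.

Let $S$ and $S'$ be the conditional densities of $Y$ given $(X,L,Z)$ and given $(X,L,Z')$. The **misfit** and the **separation** of the confusion are
$$
d=d_1+d_2=\mathbb E\,h^2(S,\theta_J(X))+\mathbb E\,h^2(S',\theta'_{J'}(X)),\qquad \Delta=\mathbb E\,h^2(\theta_J(X),\theta'_{J'}(X)).
$$

A confusion gives two correct descriptions, $S$ and $S'$, of the same transition. The misfit measures their distance from the model. Taking suprema over all confusions, define
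$$
G(\lambda)=\sup\,(\Delta-\lambda d)_+,\qquad \omega(t)=\inf_{\lambda\ge1}\{\lambda t+G(\lambda)\}.\tag{Modulus}
$$
The function $\omega$ is concave and nondecreasing, and $\omega(t)\ge t$. It does not depend on $n$.

**Remark 1.** Every confusion satisfies $\Delta\le\omega(d)$. Conversely, suppose that $\Delta\le\psi(d)$ for all confusions, where $\psi$ is concave and $\psi(t)\ge t$. For $t>0$ we have $\psi(d)\le\psi(t)+d\,\psi(t)/t$. Taking $\lambda=\psi(t)/t$ gives $\omega(t)\le2\psi(t)$.

The estimator has two ingredients. For the first, an *expert* is a rule that, at each time $1\le i\le n-1$, either abstains or announces a shattered pattern $\Lambda_i$ and a list $L_i\in\Lambda_i$. Its decision is a measurable function of $a_1,\dots,a_i$.

**Proposition 1.** There are constants $M,C$ and, for each $n$, a set $\mathcal E$ of at most $Cn^M$ experts with the following property. For all $f,f'\in\mathcal F$ and every control sequence, some expert in $\mathcal E$:

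- abstains at most $M$ times;
- keeps its pattern constant between abstentions;
- satisfies $(f(a_i),f'(a_i))\in L_i$ whenever it does not abstain.

The second ingredient is a family of scores.

**Proposition 2.** Let $\theta,\theta'\in\Theta$, let $\Lambda$ be shattered, and let $\lambda\ge1$. There are measurable functions $T,T':\chi\times\Lambda\times[k]\times\chi\to[-1,1]$ and $g:\chi\to[-1,1]$ with the following properties.

1. For almost every $x$, every $L\in\Lambda$ and every density $p$,
$$
\int\exp\Big(\max_j\big[T(x,L,j,y)-2h^2(p,\theta_j(x))\big]\Big)\,p(y)\,\mu(dy)\le1 .\tag{2.1}
$$
The same holds for $T'$ and $\theta'$.

2. For almost every $(x,y)$, every $L\in\Lambda$ and every $(j,j')\in L$,
$$
h^2(\theta_j(x),\theta'_{j'}(x))\le G(\lambda)+4\lambda\big[T(x,L,j,y)+T'(x,L,j',y)+g(y)-g(x)\big].\tag{2.2}
$$

The proofs are in Sections A.1 and A.2.

Let $\Theta_n$ be an $n^{-1/2}$-net from Assumption 1. Fix scores for all $\theta,\theta'\in\Theta_n$, all $\lambda\in[n]$ and all shattered $\Lambda$. For $e\in\mathcal E$, put
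$$
A_{e,\lambda,\theta,\theta'}(f)=\sum_{i:\ e\text{ does not abstain}}T^{\theta,\theta',\Lambda_i,\lambda}(X_i,L_i,f(a_i),X_{i+1}),
$$
and define $A'$ in the same way from $T'$. The contrast is
$$
\gamma(f,\theta)=\max_{e\in\mathcal E,\ \lambda\in[n],\ \theta'\in\Theta_n}\max\big\{A_{e,\lambda,\theta,\theta'}(f),\ A'_{e,\lambda,\theta',\theta}(f)\big\}.\tag{Contrast}
$$
Given the data, it takes finitely many values. Let $(\hat f,\hat\theta)$ be its first minimiser in a fixed enumeration of $\mathcal F\times\Theta_n$, and set $\hat s=v_{\hat f,\hat\theta}$.

**Theorem 1.** There is a constant $K$, depending only on the model, such that for every transition density $s$ and every controller,
$$
\mathbb E\,\mathcal H^2(s,\hat s)\le136\;\omega\Big(\mathbb E\,\mathcal H^2(s,V)+K\frac{\log n}{n}\Big).
$$

### 2.1 Proof of Theorem 1

For $i\ge1$, the pair $(X_i,X_{i+1})$ has a density. The null sets in Proposition 2 are therefore almost surely avoided.

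**Step I: candidates close to $s$ have small contrast.** There are $N=2n|\Theta_n|^2|\mathcal E|$ sums $A$ and $A'$. Consider $A=A_{e,\lambda,\theta,\theta'}$. Put $F_i=0$ if $e$ abstains at time $i$. Otherwise put
$$
F_i=\max_j\big[T^{\theta,\theta',\Lambda_i,\lambda}(X_i,L_i,j,X_{i+1})-2h^2(s(X_i,a_i,\cdot),\theta_j(X_i))\big].
$$
The announcement is made before $X_{i+1}$ is drawn. Successive conditioning and (2.1) give $\mathbb E\exp(\sum_iF_i)\le1$. Moreover, simultaneously for all $f$,
$$A(f)\le\sum_iF_i+2n\mathcal H^2(s,v_{f,\theta}).$$
The sums $A'$ are treated in the same way.

Let $\Gamma$ be the maximum of $0$ and the $N$ variables $\sum_iF_i$. Then $\mathbb E\,\Gamma\le\log(N+1)$, and
$$
\gamma(f,\theta)\le\Gamma+2n\mathcal H^2(s,v_{f,\theta})\qquad\text{for all }(f,\theta)\in\mathcal F\times\Theta_n.\tag{2.3}
$$

**Step II: candidates with small contrast are close to each other.** Let $v=v_{f,\theta}$ with $\theta\in\Theta_n$, and let $\lambda\in[n]$. Take the expert given by Proposition 1 for $(f,\hat f)$. Sum (2.2), for the pair $(\theta,\hat\theta)$, over the times at which it does not abstain.

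The terms in $g$ telescope on each of at most $M+1$ intervals. At most $M+1$ times are omitted, including $i=0$. Hence
$$
n\mathcal H^2(v,\hat s)\le nG(\lambda)+4\lambda\big[\gamma(f,\theta)+\gamma(\hat f,\hat\theta)+2(M+1)\big]+M+1 .
$$

**Step III: conclusion.** Use $\gamma(\hat f,\hat\theta)\le\gamma(f,\theta)$, (2.3) and the triangle inequality to obtain
$$
\mathcal H^2(s,\hat s)\le2G(\lambda)+34\lambda\,\mathcal H^2(s,v)+\frac\lambda n\big(16\Gamma+18(M+1)\big).
$$
The infimum of $\mathcal H^2(s,v)$ over $\mathcal F\times\Theta_n$ is at most $2\mathcal H^2(s,V)+2/n$. Therefore
$$\mathcal H^2(s,\hat s)\le2G(\lambda)+68\lambda u,\qquad u=\mathcal H^2(s,V)+\frac{\Gamma+M+2}{n}.$$
Rounding $\lambda$ up gives $\mathcal H^2(s,\hat s)\le136\,(G(\lambda)+\lambda u)$ for all real $\lambda\in[1,n]$. For $\lambda>n$ this bound is trivial. Thus $\mathcal H^2(s,\hat s)\le136\,\omega(u)$. Since $\log(N+1)\le C\log n$, Jensen's inequality finishes the proof. ∎

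## 3 Optimality and the Possible Rates

### 3.1 The Modulus Cannot Be Improved

**Theorem 2.** At every sample size, every oracle function $\psi$ for $V$ satisfies $\psi(t)\ge\omega(t)/24$ for all $t>0$.

Theorem 1 is therefore optimal up to a universal constant at approximation errors $t\ge K\log n/n$. It is optimal up to a logarithmic factor for $t\ge1/n$.

The proof runs a confusion along a tree of controls. A *word* of length $i$ is a sequence $w=(L_0,\ell_0,\dots,L_{i-1},\ell_{i-1})$ with $\ell_r\in L_r\in\Lambda$. Its prefix of length $r$ is $w_r$. The next lemma is proved in Section A.3.

**Lemma 3.** Let $\Lambda$ be shattered. There are controls $a(w,L)$, for words $w$ of length less than $n$ and $L\in\Lambda$, such that:

1. for each word of length $n$, some pair $(f,f')\in\mathcal F^2$ has label $\ell_i$ at $a(w_i,L_i)$ for every $i$;
2. if $|L|=1$, then $a(w,L)$ does not depend on $w$;
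3. apart from these coincidences, the controls are distinct.

*Proof of Theorem 2.* Fix a confusion. On the event $|L|=1$, replace $Z$ and $Z'$ by constants. There the label is determined by $L$, so convexity shows that the misfit does not increase.

We build a random transition density and a controller. Each control $a$ in Lemma 3 belongs to a unique list $L(a)$. Attach to it an independent uniform variable $U_a$. Choose a measurable function $z$ such that $z(x,L,U_a)$ has the conditional law of $Z$ given $X=x$ and $L$. Let $s_U(x,a,\cdot)$ be the conditional density of $Y$ given
$$(X,L,Z)=\big(x,\ L(a),\ z(x,L(a),U_a)\big).$$
Wherever this is undefined, use a fixed density.

The controller draws $X_0$ from the law of $X$ and starts with the empty word. At time $i$, holding the word $w_i$, it proceeds as follows.

1. It draws $L_i$ from the law of $L$ given $X=X_i$.
2. It plays $a_i=a(w_i,L_i)$ and sets $Z_i=z(X_i,L_i,U_{a_i})$.
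3. After seeing $X_{i+1}$, it draws $\ell_i$ from the law of $(J,J')$ given $(X,L,Z,Y)=(X_i,L_i,Z_i,X_{i+1})$. It appends $(L_i,\ell_i)$ to the word.

For each value of $U$, this is a controlled Markov chain with transition density $s_U$.

Now average over $U$. If $|L_i|\ge2$, the control $a_i$ is new, so $U_{a_i}$ is independent of the past. If $|L_i|=1$, then $Z_i$ is constant. Hence, given the past, $(L_i,Z_i,\ell_i,X_{i+1})$ has the law of $(L,Z,(J,J'),Y)$ given $X=X_i$. Because $X$ and $Y$ have the same law, each $X_i$ has that law too.

Let $(f,f')$ be a pair fixed in advance for the final word by Lemma 3. Put $v=v_{f,\theta}$ and $v'=v_{f',\theta'}$. Then
$$\mathbb E\,\mathcal H^2(v,v')=\Delta,\qquad \mathbb E\,\mathcal H^2(s_U,V)\le\mathbb E\,\mathcal H^2(s_U,v)=d_1 .$$
Let $\hat s$ achieve the oracle function $\psi$. Jensen's inequality over $U$ gives $\mathbb E\,\mathcal H^2(s_U,\hat s)\le\psi(d_1)$. Therefore
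$$\mathbb E\,\mathcal H^2(v,\hat s)\le2d_1+2\psi(d_1).$$

Repeat the construction with $Z'$ in place of $Z$. The joint law of the states and the word is unchanged, and hence so is the joint law of $(\hat s,v,v')$. It follows that $\mathbb E\,\mathcal H^2(v',\hat s)\le2d_2+2\psi(d_2)$. Consequently
$$\Delta\le4d+8\psi(d)\le12\psi(d).$$
Remark 1 completes the proof. ∎

Since the constants are universal, the two theorems also apply to models that are not finite-dimensional.

**Corollary 1.** Let $V^*$ be any countable model and let $t>0$. Let $V$ be a regime model within Hausdorff distance $\sqrt t$ of $V^*$ for the metric $\sup_{x,a}h$, and let $\omega$ be its modulus.

1. For large $n$, some estimator has risk at most $680\,\omega(t)$ whenever $\mathbb E\,\mathcal H^2(s,V^*)\le t$.
2. Every oracle function $\psi$ for $V^*$ satisfies $\psi(t)\ge\omega(t)/96$.

*Proof.* We have $\mathcal H^2(s,V)\le2\mathcal H^2(s,V^*)+2t$, and the same holds with the models exchanged. Once $K\log n/n\le t$, Theorem 1 bounds the risk by $136\,\omega(5t)$. Also, $u\mapsto\psi(2u+2t)$ is an oracle function for $V$, so $\omega(t)\le24\,\psi(4t)$. ∎

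Such a $V$ exists for every $t$ when the kernels $v(\cdot,a,\cdot)$, $v\in V^*$, form a totally bounded set for $\sup_xh$ and depend measurably on $a$. One rounds each kernel to a finite net. No smoothness in the control is required.

### 3.2 Classification of the Rates

Consider complete binary trees with a control at each node and two distinct regimes on the two edges leaving it. The *Littlestone dimension* of $\mathcal F$ is the supremum of the depths of such trees in which every branch is realised by some $f\in\mathcal F$. We use the full connectivity condition of [2].

**Assumption 2.** The measure $\mu$ is a probability. Some $\theta\in\Theta$ has components that are pairwise distinct in $L^1(\mu\otimes\mu)$ and take values in $[\varepsilon_0,1/\varepsilon_0]$, where $\varepsilon_0>0$.

**Theorem 3.** Let Assumption 2 hold.

1. If $\mathcal F$ has finite Littlestone dimension, then $\omega(t)\le2t$.
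2. Otherwise $\omega(t)\ge c\sqrt t$ for $t\le1$, and $\mathcal R_n(V)\ge cn^{-1/2}$ for large $n$.
3. If $\chi$ is finite and $\Theta$ is semialgebraic, then $\omega(t)\asymp t^\alpha$ for a rational $\alpha\in[0,1/2]\cup\{1\}$. Every such rational occurs.
4. If $\chi$ and $\Theta$ are finite, then $\alpha\in\{0,1/2,1\}$. Moreover, $\alpha=0$ exactly when some confusion has $d=0<\Delta$.

In particular, $V$ has oracle functions of the form $Ct+o(1)$ as $n\to\infty$ if and only if $\mathcal F$ has finite Littlestone dimension. Part 1 is the case accessible to standard sequential covering arguments.

We need two lemmas. Say that $\mathcal F$ *has $(j,j')$-thresholds* if, for every $N$, there are controls $b_1,\dots,b_N$ and maps $f_0,\dots,f_N\in\mathcal F$ with $f_r(b_i)=j$ for $i\le r$ and $f_r(b_i)=j'$ for $i>r$. The first lemma is the multiclass form of a theorem of Shelah; see [1, 16, 18].

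**Lemma 4.** If $\mathcal F$ has infinite Littlestone dimension, it has $(j,j')$-thresholds for some $j\ne j'$.

**Lemma 5.** Let $\mathcal F$ have $(j,j')$-thresholds. For $\theta,\theta'\in\Theta$ and $p\in[0,1]$, put $Q=\theta_j$, $R=\theta_{j'}$, $P=\theta'_{j'}$ and $\bar P=pQ+(1-p)R$. Define
$$
t_0=\sup_xh^2(\bar P(x),P(x)),\qquad e(x)=p\,h^2(Q(x),P(x))+(1-p)\,h^2(R(x),P(x)).
$$
Suppose that $e$ has mean at least $m$ under each of the laws $Q(x)$ and $R(x)$. Then:

1. $\omega(t)\ge m/819$ for all $t>t_0$;
2. $\mathcal R_n(V)\ge m/32$ whenever $t_0\le1/(32n)$ and $m\ge6/n$.

The proofs are in Sections A.4 and A.5.

### 3.3 Proof of Theorem 3

**Part 1.** If a list in a shattered pattern had two labels, following those labels would give arbitrarily deep Littlestone trees in one coordinate. So all such lists are singletons.

Let $\bar S$ be the density of $Y$ given $(X,L)$. Convexity gives $\mathbb E\,h^2(\bar S,\theta_J(X))\le d_1$ and $\mathbb E\,h^2(\bar S,\theta'_{J'}(X))\le d_2$. Hence $\Delta\le2d$ and $G(2)=0$.

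**Part 2.** Apply Lemmas 4 and 5 with $\theta'=\theta$ from Assumption 2. Let $\kappa=\int h^2(Q(x),R(x))\,\mu(dx)>0$. Then $t_0\le p^2/(2\varepsilon_0^2)$, and we may take $m=p\varepsilon_0\kappa$. Choose $p=\varepsilon_0\sqrt t$ for the first claim and $p=\varepsilon_0/(4\sqrt n)$ for the second.

**Part 3.** The misfit $d_1$ is a sum over the values $z$ of $Z$. Each term is a positively homogeneous function of the sub-probability law of $(X,L,J,Y)$ on $\{Z=z\}$. By Carathéodory's theorem for cones, a bounded number of these laws can be reweighted to give the same total law and the same $d_1$. We may therefore bound the ranges of $Z$ and $Z'$ without changing $G$.

By the Tarski–Seidenberg theorem, $G$ and $\omega$ are semialgebraic. A positive semialgebraic function is asymptotic at $0$ to $ct^\alpha$ with $\alpha$ rational [9]. Since $\omega$ is bounded near $0$, Parts 1 and 2 give $\alpha\in[0,1/2]\cup\{1\}$. A one-element class $\mathcal F$ gives $\alpha=1$. Section 4.1 realises all the other values.

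**Part 4.** If some confusion has $d=0<\Delta$, then $\omega\ge\Delta$ and $\alpha=0$. Suppose there is none. We show that $\omega(t)\le C\sqrt t$ for $t\le1$.

Fix one of the finitely many triples $(\theta,\theta',\Lambda)$. Put $U=\theta_J(X)$ and $U'=\theta'_{J'}(X)$. Consider the following conditions on the law $q$ of $(X,L,J,J',Y)$:
$$
\mathrm{Law}(X)=\mathrm{Law}(Y),\qquad \mathrm{Law}(Y\mid X,L,U)=U,\qquad \mathrm{Law}(Y\mid X,L,U')=U'.\tag{3.1}
$$
After clearing denominators, these are linear equations on a simplex. A solution is a confusion with $d=0$, on taking $Z=U$ and $Z'=U'$. So every solution has $\Delta=0$.

Now take any confusion. Let $\hat U$ be the density among $\theta_1(X),\dots,\theta_k(X)$ nearest to $S$. Distinct candidates are a fixed distance apart, so $\mathbb P(\hat U\ne U)\le Cd$. Also, $\hat U$ is a function of $(X,L,Z)$, and $\mathbb E\,\mathrm{TV}(S,\hat U)\le\sqrt{2d}$. The equations for $U$ in (3.1) therefore hold up to $C\sqrt d$. The same is true for $U'$.

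Hoffman's theorem [17] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. If (3.1) is feasible, then $q$ is within $C\sqrt d$ of a solution. Since $\Delta$ is linear in $q$, we get $\Delta\le C\sqrt d$. If (3.1) is infeasible, compactness gives $d\ge c$, and the same bound holds. Remark 1 and Parts 1 and 2 finish the proof. ∎

## 4 Applications

All lower bounds on the risk in this section hold with the true density inside the model.

### 4.1 Change-Points in the Control

Let $\mathbb I=[0,1]$ and $k\ge2$, and let $\mathcal F$ be the nondecreasing maps $\mathbb I\to[k]$. Let $\{u_\xi\}$ be a family of kernels indexed by a compact convex subset of a Euclidean space. Let $\Theta$ consist of all $k$-tuples from this family. Thus $V$ consists of the step functions of the control with at most $k$ pieces.

We assume that, uniformly in $x$ and in two-valued random parameters $\zeta$,
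$$
h(u_\xi(x),u_{\xi'}(x))\asymp|\xi-\xi'|,\qquad h\big(\mathbb E u_\zeta(x),u_{\mathbb E\zeta}(x)\big)\le C\,\mathbb E|\zeta-\mathbb E\zeta|^2.\tag{4.1}
$$

**Definition 4.** The family has **order** $r\ge2$ if both of the following hold.

1. For all two-valued $\zeta$, all $\xi_0$ and all $x$, we have $\mathbb E|\zeta-\xi_0|^2\le C\,h(\mathbb Eu_\zeta(x),u_{\xi_0}(x))^{2/r}$.
2. For each small $\beta>0$, some two-valued $\zeta$ and some $\xi_0$ satisfy $\mathbb E|\zeta-\xi_0|^2\ge c\beta^2$ and $\sup_xh(\mathbb Eu_\zeta(x),u_{\xi_0}(x))\le C\beta^r$.

**Theorem 4.** If (4.1) holds and the family has order $r$, then $\omega(t)\asymp t^{1/r}$. Moreover, for large $n$,
$$
c\,n^{-1/r}\le\mathcal R_n(V)\le C\Big(\frac{\log n}{n}\Big)^{1/r}.
$$

**Proposition 6.** Let $b$ be a known measurable function. The following families satisfy (4.1) and have the stated orders.

| Law of $X_{i+1}$ given $X_i=x$ | Parameters | Order | Minimax rate, up to logarithms |
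|---|---|---|---|
| $N(b(x)+\xi,1)$ | $\xi\in[-1,1]$ | $2$ | $n^{-1/2}$ |
| $N(b(x)+\xi_1,\xi_2)$ | $\xi\in[-1,1]\times[1,\frac32]$ | $4$ | $n^{-1/4}$ |
| $(\frac13+\xi,\ \frac13+\lvert\xi\rvert^r,\ \frac13-\xi-\lvert\xi\rvert^r)$ on three states | $\lvert\xi\rvert\le\frac1{10}$, with $r\ge2$ fixed | $r$ | $n^{-1/r}$ |

The proofs are in Sections A.6 and A.7. The orders $2$ and $4$ are familiar from overfitted Gaussian mixtures [10, 15]. They appear here because a controller can make one regime imitate a mixture of two.

On two states, with the transition probability ranging over an interval, the imitation is exact. Lemma 5 then applies with $t_0=0$ and $m>0$. So $\alpha=0$, and the minimax risk does not tend to zero.

### 4.2 Maximum Likelihood and Model Selection

Let $(Q,R)$ be known kernels as in Assumption 2, and let $\mathbb I=[0,1]^2$. For $l=1,2$, let $V^{(l)}$ be the model that uses $Q$ when the $l$-th coordinate of the control is at most an unknown threshold, and $R$ otherwise. The next result is proved in Section A.8.

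**Proposition 7.**

1. Each $V^{(l)}$ has $\omega(t)\asymp\sqrt t$.
2. Every maximum likelihood estimator over $V^{(l)}$ has worst-case risk bounded away from zero.
3. $\mathcal R_n(V^{(1)}\cup V^{(2)})\ge c$ for all $n$.

Thus no estimator adapts between these two models, although each can be estimated.

**Remark 2.** The answer depends on the fact that the controller cannot choose the states. Let $\chi=\{0,1\}$, with $Q(0)\ne R(0)$. Modify $V^{(l)}$ so that all its members leave state $1$ according to a known positive law $A_l$, with $A_1\ne A_2$. The union is a model with four regimes.

Any two labels of a shattered pattern are realised by a common pair $(f,f')$. So a pattern involves one fixed pair of submodels. If they differ, $d=0$ is impossible, because state $1$ must have positive probability. If they coincide, $d=0$ forces $\Delta=0$, as in Section A.8. By Theorem 3, the union now has exponent $1/2$.

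## 5 Conclusions

Under arbitrary controls, the optimal oracle inequality of a regime model is determined by finitely many shattered patterns and a variational problem for one transition. For fully connected models, the linear form (1.1) holds exactly when the Littlestone dimension is finite. Every other such model pays at least a square root, in both the approximation error and the sample size.

Three limitations remain. First, Theorem 2 uses the approximation term of [2], with the infimum inside the expectation, and the densities in its proof need not lie in $V$. We have matched $\mathcal R_n(V)$ with $\omega(1/n)$, up to logarithms, for the models of Section 4 and for fully connected models with $\omega(t)\asymp\sqrt t$. We do not claim this for every $\mathcal F$. Second, the estimator is not computationally efficient, and $K$ can be very large. Third, Corollary 1 does not give the optimal dependence on $n$ for nonparametric models.

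## A Proofs

### A.1 Proof of Proposition 1

Depth is monotone in $W$. For nonempty $W$, let $\Phi(W)$ be the sum of $D_\Lambda(W)$ over the patterns that are not shattered. Then $0\le\Phi(W)\le M:=\Phi(\mathcal F^2)<\infty$. Define
$$
L_W(a)=\{\ell:\ W_{a,\ell}\ne\emptyset\ \text{ and }\ \Phi(W_{a,\ell})=\Phi(W)\}.
$$
Let $\Lambda(W)$ be the collection of nonempty sets $L_W(a)$, as $a$ ranges over $\mathbb I$.

We claim that $\Lambda(W)$, if nonempty, is shattered. Otherwise $m=D_{\Lambda(W)}(W)$ is finite and is one of the terms of $\Phi(W)$. Each $L\in\Lambda(W)$ equals $L_W(a)$ for some $a$. By monotonicity, every $W_{a,\ell}$ with $\ell\in L$ then has depth $m$. Definition 2 gives $D_{\Lambda(W)}(W)\ge m+1$, a contradiction.

An expert is specified by:

- at most $M$ exceptional times;
- a label for each exceptional time;
- a shattered pattern for each of the intervals that these times delimit.

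There are at most $Cn^M$ specifications. The expert starts with $W=\mathcal F^2$. At an exceptional time $i$ with label $\ell$, it abstains and replaces $W$ by $W_{a_i,\ell}$. At any other time it announces its current pattern and the list $L_W(a_i)$, provided this list belongs to the pattern. Otherwise it abstains.

These rules are measurable. Indeed, $D_\Lambda(W)\ge m$ holds exactly when it holds for some finite subset of $W$, and $\mathcal F^2$ has countably many finite subsets.

Given $(f,f')$ and the controls, declare a time exceptional when $(f(a_i),f'(a_i))\notin L_W(a_i)$, and update $W$ with that label. The pair $(f,f')$ always remains in $W$, so each update lowers $\Phi$. There are therefore at most $M$ exceptional times. On each nonempty interval between them, choose the pattern $\Lambda(W)$. This expert has the required properties. ∎

### A.2 Proof of Proposition 2

**Step I: the misfit as a sublinear functional.** Equip $E=\chi\times\Lambda\times[k]\times\chi$ with the product of $\mu$ and counting measures. For $0\le m\in L^1(E)$, let $\bar m_{x,L}$ be the density proportional to $\sum_jm(x,L,j,\cdot)$. Put
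$$
c_\theta(m)=\int_Em(x,L,j,y)\,h^2(\bar m_{x,L},\theta_j(x)),\qquad \delta_\theta(m)=\inf\sum_zc_\theta(m_z).
$$
The infimum runs over finite decompositions $m=\sum_zm_z$ into nonnegative functions. Such a decomposition is the same as a choice of $Z$ in Definition 3. The functional $\delta_\theta$ is positively homogeneous, subadditive, and at most $\|m\|_1$.

We claim that for $m,m'\ge0$,
$$
\delta_\theta(m')\le2\delta_\theta(m)+2\|m-m'\|_1.\tag{A.1}
$$
Let $r=m\wedge m'$. Given a decomposition of $m$, put $r_z=m_zr/m$. For fixed $(z,x,L)$, let $\rho$ be the ratio of the mass of $r_z$ to that of $m_z$. Then $\bar m_z\ge\rho\,\bar r_z$, so $h^2(\bar m_z,\bar r_z)\le1-\rho$. The triangle inequality gives
$$c_\theta(r_z)\le2c_\theta(m_z)+2\|m_z-r_z\|_1.$$
Sum over $z$ and use $\delta_\theta(m')\le\delta_\theta(r)+\|m'-r\|_1$ to obtain (A.1).

For arbitrary $m'\in L^1(E)$, set
$$\tilde\delta_\theta(m')=\inf_{m\ge0}\{\delta_\theta(m)+\|m'-m\|_1\}.$$
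This functional is sublinear and lies between $0$ and $\|m'\|_1$. On nonnegative functions, (A.1) gives $\tilde\delta_\theta\le\delta_\theta\le2\tilde\delta_\theta$. By the Hahn–Banach theorem,
$$
\tilde\delta_\theta(m)=\max_{T\in\mathcal T_\theta}\int_ETm,\qquad \mathcal T_\theta=\Big\{T\in L^\infty(E):\int_E Tm'\le\tilde\delta_\theta(m')\text{ for all }m'\Big\}.
$$
The set $\mathcal T_\theta$ is a weak-* compact convex subset of the unit ball.

**Step II: every $T\in\mathcal T_\theta$ satisfies (2.1).** Fix $L$, a density $p$, and a set $B\subseteq\chi$ of finite measure. Let $j^*(x,y)$ be the first maximiser of $T(x,L,j,y)-h^2(p,\theta_j(x))$.

Apply $\int Tm\le c_\theta(m)$ to the function $m$ that equals $1_B(x)p(y)$ at $(x,L,j^*(x,y),y)$ and vanishes elsewhere. For this function, $\bar m_{x,L}=p$. Since $B$ is arbitrary, for almost every $x$,
$$
\int\max_j\big[T(x,L,j,y)-h^2(p,\theta_j(x))\big]\,p(y)\,\mu(dy)\le0.\tag{A.2}
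$$
The left side is continuous in $p\in L^1(\mu)$, and this space is separable. So one null set serves for all $p$.

Fix $x$ outside that set. Let $F(y)$ be the exponent in (2.1), and let $p^*=pe^F/\int pe^F$. The triangle inequality gives
$$F(y)\le\max_j\big[T(x,L,j,y)-h^2(p^*,\theta_j(x))\big]+2h^2(p^*,p).$$
Applying (A.2) to $p^*$, we find
$$
\log\int pe^F=\int p^*F-\mathrm{KL}(p^*\|p)\le2h^2(p^*,p)-\mathrm{KL}(p^*\|p)\le0 .
$$

**Step III: removing the balance condition.** Let $q$ be any probability density for $(X,L,J,J',Y)$ with $(J,J')\in L\in\Lambda$. Write $q_1$ and $q_2$ for the densities of $(X,L,J,Y)$ and $(X,L,J',Y)$. Write $q_X$ and $q_Y$ for those of $X$ and $Y$, and put $\tau=\frac12\|q_X-q_Y\|_1$.

Adjoin $Z$ and $Z'$ according to nearly optimal decompositions of $q_1$ and $q_2$. Keep $Y$ with probability $\min\{1,q_X(Y)/q_Y(Y)\}$. Otherwise redraw it from the density proportional to $(q_X-q_Y)_+$.

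The new variable has density $q_X$ and differs from $Y$ with probability at most $\tau$. We have thus obtained a confusion with the same separation $\Delta(q)$. Each of $S$ and $S'$ has moved by at most $\tau$ in expected total variation, and hence in expected $h^2$. Up to an arbitrarily small error, the new misfit is at most $2\delta_\theta(q_1)+2\delta_{\theta'}(q_2)+4\tau$. Therefore
$$
\Delta(q)\le G(\lambda)+4\lambda\big[\tilde\delta_\theta(q_1)+\tilde\delta_{\theta'}(q_2)+\|q_X-q_Y\|_1\big].\tag{A.3}
$$

**Step IV: minimax.** Let $\Psi(T,T',g;q)$ be the integral against $q$ of the right side of (2.2) minus its left side. Let $(T,T',g)$ range over the weak-* compact convex set $\mathcal T_\theta\times\mathcal T_{\theta'}\times\{\|g\|_\infty\le1\}$. Inequality (A.3) says that $\inf_q\max\Psi\ge0$.

The minimax theorem [13] allows the two operations to be exchanged for a function that is affine in each argument and continuous in the compact one. So some $(T,T',g)$ has $\Psi\ge0$ for all $q$. This is (2.2). ∎

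### A.3 Proof of Lemma 3

Let $N$ be the number of pairs $(w,L)$. We construct sets $W_w$ of depth at least $(n-|w|)N$, all of whose members realise the word $w$.

Start from $D_\Lambda(\mathcal F^2)\ge nN+|\Lambda|$. For each singleton list $L=\{\ell\}$ in turn, use Definition 2 to choose a control $a_L$, and restrict to the pairs with label $\ell$ there. Call the resulting set $W_\emptyset$. The controls $a_L$ are distinct, because a member of $W_\emptyset$ gives them distinct labels.

Treat the pairs $(w,L)$ in order of increasing length. If $L=\{\ell\}$, put $a(w,L)=a_L$ and $W_{(w,L,\ell)}=W_w$.

If $|L|\ge2$, apply Definition 2 with the list $L$ a total of $N$ times, starting from $W_w$ and following an arbitrary label each time. The $N$ controls obtained are distinct, since each splits a set on which the earlier ones have constant labels. Fewer than $N$ controls have been assigned so far, so one of these is unused. Take it as $a(w,L)$, and take the sets into which it splits as the $W_{(w,L,\ell)}$.

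The guaranteed depth drops by at most $N$. In particular, $W_w$ is nonempty for every word of length $n$. ∎

### A.4 Proof of Lemma 4

We use Ramsey's theorem for trees. Every $k$-colouring of the nodes of a sufficiently deep complete binary tree has a monochromatic embedded complete binary subtree of any prescribed depth. The two-colour case is in the appendix of [1], and the general case follows by iteration. An embedded subtree of a Littlestone tree is again a Littlestone tree.

Start with a very deep Littlestone tree and any $g_1\in\mathcal F$. Colour each node by the value of $g_1$, and pass to a deep subtree of one colour $c_1$. Let $b_1$ be its root, and choose an outgoing edge whose regime $e_1$ differs from $c_1$. Continue with the tree below this edge and the class $\{f:f(b_1)=e_1\}$.

Iteration gives arbitrarily long sequences with $g_r(b_i)=e_i$ for $i<r$ and $g_r(b_i)=c_r$ for $i\ge r$. Pass to a subsequence on which $(e_r,c_r)$ is a constant pair $(j,j')$, and put $f_r=g_{r+1}$. One pair $(j,j')$ occurs for arbitrarily large lengths. ∎

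### A.5 Proof of Lemma 5

Take thresholds with $N=2^n-1$. For bits $B_0,\dots,B_{n-1}$, define the *bisection controls* by
$$
a_i=b_{r_i},\qquad r_i=\sum_{l<i}B_l2^{n-1-l}+2^{n-1-i}.
$$
The control $a_i$ depends only on the earlier bits. With $r=\sum_iB_i2^{n-1-i}$, we have $f_r(a_i)=j$ exactly when $B_i=1$.

Put $v=v_{f_r,\theta}$ and $v_0=v_{f_0,\theta'}$. The latter equals $P$ at all these controls. Draw $X_0$ from one of the laws $R(x)$, and consider three experiments.

1. The bits are drawn in advance as independent Bernoulli$(p)$ variables, and the truth is $v$.
2. The truth is $\bar P$ at every control. After seeing $X_{i+1}$, the controller sets $B_i=1$ with probability $(pQ/\bar P)(X_i,X_{i+1})$, where $0/0=0$.
3. The truth is $v_0$, and the controller is the same as in the second experiment.

The states and bits have the same joint law in the first two experiments. In the first, each summand of $n\mathcal H^2(v,v_0)$ lies in $[0,1]$ and has conditional mean at least $m$ given the earlier states and bits.

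For the first claim, take $n$ with $K\log n/n\le t-t_0$, and let $\hat s$ be the estimator of Theorem 1. Since $\mathcal H^2(\bar P,v_0)\le t_0$, applying that theorem in the first two experiments gives
$$
m\le\mathbb E\,\mathcal H^2(v,v_0)\le3\big[\mathbb E\,\mathcal H^2(v,\hat s)+\mathbb E\,\mathcal H^2(\hat s,\bar P)+t_0\big]\le819\,\omega(t).
$$

For the second claim, compare the laws $\mathbb P_1$ and $\mathbb P_3$ of the first and third experiments. The conditional law of the bits given the states is the same in both. The states are Markov chains with kernels $\bar P$ and $P$. The Hellinger affinity is therefore at least $(1-t_0)^n$, so
$$\mathrm{TV}(\mathbb P_1,\mathbb P_3)\le\sqrt{2nt_0}\le1/4.$$

The inequality $e^{-u}\le1-(1-e^{-1})u$ on $[0,1]$ and Markov's inequality give
$$\mathbb P_1\big(\mathcal H^2(v,v_0)<m/2\big)\le e^{-nm/8}\le1/2.$$
Hence the event $\mathcal H^2(v,v_0)\ge m/2$ has mass at least $1/4$ under $\mathbb P_1\wedge\mathbb P_3$. On this event, any estimator has $\mathcal H^2(v,\hat s)+\mathcal H^2(v_0,\hat s)\ge m/4$. The two risks therefore sum to at least $m/16$. ∎

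### A.6 Proof of Theorem 4

**Lower bounds.** The class $\mathcal F$ has $(1,2)$-thresholds. Part 2 of Definition 4 lets us apply Lemma 5 with $t_0\le C\beta^{2r}$ and $m=c\beta^2$. Take $\beta$ to be a small multiple of $t^{1/(2r)}$ for the modulus, and of $n^{-1/(2r)}$ for the risk.

**Upper bounds.** We first show that a list in a shattered pattern has at most two labels. For any $(f,f')$, the controls with a given label form an interval. Suppose that a list had three labels. Follow a branch on which each occurs, at controls $c_1<c_2<c_3$. A further control $a\le c_2$ cannot take the label of $c_3$, and a control $a\ge c_2$ cannot take the label of $c_1$. This contradicts shattering.

Now fix a confusion and condition on $(X,L)$. All expectations, including $d$ and $\Delta$, are conditional until the last paragraph. The label $B=(J,J')$ takes at most two values. Write
$$U_B=\theta_J(X)=u_\zeta(X),\qquad U'_B=\theta'_{J'}(X)=u_{\zeta'}(X).$$
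Let $\beta$ be the Hellinger distance between the two values of $U_B$, with $\beta=0$ for a singleton list. Define $\beta'$ similarly. Fix $\varepsilon\in(\sqrt d,2]$.

**Case I: $\beta^2\ge\varepsilon$ and $\beta'^2\ge\varepsilon$.** Let $\hat B$ be the label for which $U_{\hat B}$ is nearest to $S$. Then $\mathbb P(\hat B\ne B)\le4d/\beta^2\le4\varepsilon$. Compare in turn the four joint laws
$$
\mathrm{Law}(B,Y),\qquad \mathrm{Law}(\hat B,Y),\qquad \mathbb P(\hat B=b)\,U_b(y),\qquad \mathbb P(B=b)\,U_b(y).
$$
The first and last squared Hellinger distances are at most $4\varepsilon$. Since $\hat B$ is a function of $Z$, convexity bounds the middle one by $\mathbb E\,h^2(S,U_{\hat B})\le d$. Hence $\mathbb E\,h^2(\mathrm{Law}(Y\mid B),U_B)\le C\varepsilon$. The same holds for $U'_B$, so $\Delta\le C\varepsilon$.

**Case II: $\beta^2<\varepsilon$ (or, symmetrically, $\beta'^2<\varepsilon$).** Put $\xi_0=\mathbb E\zeta$. By (4.1),
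$$\mathbb E|\zeta-\xi_0|^2\le C\varepsilon,\qquad h(\mathbb EU_B,u_{\xi_0}(X))\le C\varepsilon.$$
Since $\mathbb ES=\mathbb ES'$, joint convexity gives $h(\mathbb EU_B,\mathbb EU'_B)\le2\varepsilon$. Part 1 of Definition 4 now yields $\mathbb E|\zeta'-\xi_0|^2\le C\varepsilon^{2/r}$. Therefore $\Delta\le C\varepsilon^{2/r}$.

Letting $\varepsilon$ decrease to $\sqrt d$ gives $\Delta\le Cd^{1/r}$ conditionally. Jensen's inequality gives the same bound unconditionally. Remark 1 and Theorem 1 complete the proof. ∎

### A.7 Proof of Proposition 6

Translation by $b(x)$ preserves Hellinger distance, so we take $b=0$. The first part of (4.1) is elementary in all three families. For the second, the second derivatives of $\xi\mapsto u_\xi$ are bounded in $L^2(1/u_{\xi_0})$, uniformly in $\xi_0$. In the Gaussian case, this uses that the ratios of variances are at most $3/2<2$. Taylor's formula at $\xi_0=\mathbb E\zeta$ gives the claim.

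Write $h=h(\mathbb Eu_\zeta,u_{\xi_0})$. In the Gaussian cases, the Cauchy–Schwarz inequality shows that the means of a fixed polynomial under these two laws differ by at most $Ch$.

**Gaussian location.** The means of $(y-\xi_0)^2$ differ by exactly $\mathbb E(\zeta-\xi_0)^2$. This gives part 1 of Definition 4. For part 2, take $\xi_0=0$ and $\zeta=\pm\beta$ with equal probabilities, and use (4.1).

**Three states.** Both $|\mathbb E\zeta-\xi_0|$ and $\big|\mathbb E|\zeta|^r-|\xi_0|^r\big|$ are at most $Ch$. For $r\ge2$, the function $|\xi|^r$ exceeds its tangent at $\xi_0$ by at least $c|\xi-\xi_0|^r$. So $\mathbb E|\zeta-\xi_0|^r\le Ch$, and Jensen's inequality gives part 1. For part 2, again take $\xi_0=0$ and $\zeta=\pm\beta$.

**Gaussian location and scale.** Standardise so that $u_{\xi_0}=N(0,1)$ and $u_\zeta=N(m,1+v)$, and put $w=m^2+v$. Under $u_\zeta$, the first four Hermite polynomials have means
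$$
m,\qquad w,\qquad 3mw-2m^3,\qquad 3w^2-2m^4.
$$
Their averages over $\zeta$ are at most $\varepsilon=Ch$ in absolute value. We may assume $\varepsilon\le1$. Put $A_2=\mathbb Em^2$ and $A_4=\mathbb Em^4\ge A_2^2$.

Suppose that $A_2>100\sqrt\varepsilon$. Then $\mathrm{Var}(m)\ge0.99A_2$. The second and fourth averages give $\mathrm{Var}(w)\ge0.66A_4$. Since $\zeta$ is two-valued, $m$ and $w$ are perfectly correlated, so
$$|\mathrm{Cov}(m,w)|\ge0.8\sqrt{A_2A_4}.$$
On the other hand, the third average and $|\mathbb Em^3|\le\sqrt{A_2A_4}$ give
$$|\mathrm{Cov}(m,w)|\le\tfrac23\sqrt{A_2A_4}+\tfrac43\varepsilon\le0.67\sqrt{A_2A_4}.$$
This is a contradiction, so $A_2\le100\sqrt\varepsilon$.

Since $m$ is bounded, $A_4\le CA_2$. Also, $\mathbb Ew^2\le A_4+\varepsilon$ and $\mathbb Ev^2\le2\mathbb Ew^2+2A_4$. Therefore $\mathbb E|\zeta-\xi_0|^2\le Ch^{1/2}$, which is part 1 with $r=4$.

For part 2, standardise at $\xi_0=(0,5/4)$ and mix $N(\pm\beta,1-\beta^2)$ equally. The Hermite means of the mixture have exponential generating function $\cosh(\beta t)e^{-\beta^2t^2/2}$. They are thus $c_l\beta^l$, with $c_1=c_2=c_3=0$. The chi-square divergence from $N(0,1)$ equals $\sum_{l\ge4}c_l^2\beta^{2l}/l!$. It is finite at $\beta=1/2$, and hence at most $C\beta^8$ for $\beta\le1/2$. ∎

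### A.8 Proof of Proposition 7

**Part 1.** No pair of thresholds on one coordinate realises both labels $(1,2)$ and $(2,1)$. So no list in a shattered pattern contains both. Conditionally on $(X,L)$, it follows that
$$\mathbb E\theta_J(X)-\mathbb E\theta_{J'}(X)=\pm\,\mathbb P(J\ne J')\,(Q(X)-R(X)).$$
Using $h^2\le\mathrm{TV}$ and $\mathbb ES=\mathbb ES'$, we obtain
$$\Delta\le\mathrm{TV}\big(\mathbb E\theta_J(X),\mathbb E\theta_{J'}(X)\big)\le2\sqrt d.$$
Jensen's inequality removes the conditioning. Remark 1 and Theorem 3 give $\omega(t)\asymp\sqrt t$.

**Part 2.** Let the true threshold be $0$, and draw $X_0$ from $\mu$. Use positive bisection controls with $B_i=1$ exactly when $Q(X_i,X_{i+1})>R(X_i,X_{i+1})$. The threshold $f_r$ maximises every factor of the likelihood. So every maximiser uses $Q$ whenever $B_i=1$, while the truth is $R$. Its risk is at least
$$
\varepsilon_0^2\iint 1\{Q(x,y)>R(x,y)\}\,h^2(Q(x),R(x))\,\mu(dx)\,\mu(dy)>0 .
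$$

**Part 3.** Draw $X_0$ from $\mu$. Bisect the first coordinate with bits $B_i$ and the second with bits $B'_i$. These determine $v\in V^{(1)}$ and $v'\in V^{(2)}$.

In one experiment, the $B_i$ are fair bits drawn in advance and the truth is $v$. The controller sets $B'_i=1$ with probability $Q/(Q+R)$, evaluated at $(X_i,X_{i+1})$. In the other experiment, the roles of the coordinates are exchanged.

In both, the states have kernel $(Q+R)/2$. Given the states, all the bits are independent with the success probabilities just described. So the two joint laws coincide.

The conditional probability that $B_i\ne B'_i$ is $2QR/(Q+R)^2\ge\varepsilon_0^2/2$. With $\kappa=\int h^2(Q(x),R(x))\,\mu(dx)$, we get $\mathbb E\,\mathcal H^2(v,v')\ge\varepsilon_0^3\kappa/2$. Every estimator therefore has risk at least $\varepsilon_0^3\kappa/8$ in one of the two experiments. ∎
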